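\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\KRnorm}[1]{\norm{#1}_{\mathrm{KR}}}
\newcommand{\LipX}{\Lip(X,A)}
\newcommand{\LipcX}{\Lip_c(X,A)}
\newcommand{\LipOneX}{\Lip_1(X,A)}
\newcommand{\Mpos}{\mathcal{M}_1^+(X,A)}
\newcommand{\Mreal}{\mathcal{M}_1(X,A)}

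\begin{document}

\title{A short proof of relative Kantorovich--Rubinstein duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubenik and Elchesen identified the $1$-finite real-valued Radon measures on
a boundedly compact Polish metric pair, normed by relative optimal transport,
with the sequentially order continuous dual of its Lipschitz functions. We
give a short, self-contained proof. We cut two measures into finitely many
small pieces and regard the transport cost as a function of the weights of
the pieces. One supporting hyperplane for this function gives a formula for
a nearly optimal Lipschitz potential. The proof applies to every Polish
metric pair.
\end{abstract}

\subjclass[2020]{Primary: 49Q22, 28C05; Secondary: 46A40}

\maketitle

\tableofcontents

\section{Introduction}

Let $(X,d)$ be a complete separable metric space and let $A \subset X$ be
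closed and nonempty. In transport relative to $A$, any amount of mass may be
taken from $A$ or left there, at the price of carrying it. Two measures can
then be compared as soon as both integrate the distance to $A$, even if their
masses are different or infinite. Persistence diagrams are the motivating
example, with $X$ a half-plane and $A$ its boundary.

The main theorem of Bubenik and Elchesen \cite[Theorems 1.13 and 7.15]{BE24}
determines which linear functionals on Lipschitz functions are differences of
such measures, and says that the operator norm of the difference is the
transport cost. Here we prove their theorem directly. No result of
\cite{BE24} is used, nor any earlier representation theorem or transport
duality theorem.

\subsection*{Summary of the results}

Write $\LipX$ for the Lipschitz functions that vanish on $A$, and $\Mreal$ for
the $1$-finite real-valued Radon measures on $(X,A)$. Write $W_1$ for the
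relative $1$-Wasserstein distance. In the sequentially order continuous dual
$\LipX_c^\sim$, monotone limits are taken pointwise. This is the meaning used
in the proofs of \cite{BE24}, and Remark~\ref{rem:pointwise} shows that the
distinction matters.

\begin{theorem}[Theorem~\ref{thm:main}] \label{thm:intro}
$\Mreal = \LipX_c^\sim$. The formula $\KRnorm{\mu-\nu} = W_1(\mu,\nu)$ defines
a norm on this space, and it equals the operator norm.
\end{theorem}

In \cite{BE24} the pair is also assumed to be boundedly compact. We need this
only for the part of their theorem that concerns the space $\LipcX$ of
compactly supported functions. The next statement contains that part, as well
as \cite[Theorem 1.11]{BE24}.

\begin{corollary}[Corollary~\ref{cor:compact}]
If $(X,A)$ is boundedly compact, then restriction embeds
$\Mreal = \LipX_c^\sim$ isometrically in $\LipcX'$. The image consists of the
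$T \in \LipcX_c^\sim$ for which $\abs{T}$ is bounded.
\end{corollary}

The main step is Proposition~\ref{prop:key}. After discarding a small
remainder, write $\mu = \sum p_i\mu_i$ and $\nu = \sum q_j\nu_j$, where the
sums are finite and the $\mu_i$ and $\nu_j$ are probability measures on sets of
small diameter. Because masses need not balance, the sublinear function
$(s,t) \mapsto W_1(\sum s_i\mu_i, \sum t_j\nu_j)$ is finite on a whole
orthant, and $(p,q)$ is an interior point. So it has a supporting linear
function $\sum s_iu_i - \sum t_jv_j$ there. Then
\[
  f(x) = d(x,A) \wedge \min_j \Bigl( v_j + \int d(x,y)\,d\nu_j(y) \Bigr)
\]
is a nearly optimal potential. To check this we need only two couplings: the
product measure, and the one that sends all mass through $A$.

\subsection*{Related work}

Transport with a reservoir was studied by Figalli and Gigli \cite{FG10} and by
Divol and Lacombe \cite{DL21} in Euclidean space, and by Che \cite{Che24} and
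Bubenik and Elchesen \cite{BE24} on metric pairs.

The duality proof in \cite{BE24} adapts one of Edwards \cite{Edw10}. It uses
the Hahn--Banach theorem to construct a functional on Lipschitz functions on
$X \times X$, proves that the functional is order continuous, represents it by
a theorem of Pollard and Tops{\o}e \cite{PT75}, and identifies the marginals.
This gives Monge--Kantorovich duality, whose two potentials are then replaced
by one. The triangle inequality for $W_1$ is proved separately by gluing. The
duality proof below needs none of these steps. On the other hand, it does not
produce optimal couplings or treat general costs. These are separate results
of \cite{BE24} and are not part of Theorem~\ref{thm:intro}.

For finite measures one can also collapse $A$ to a point and quote the
classical Kantorovich--Rubinstein theorem, as Gw\'o\'zd\'z
\cite[Appendix B]{Gwo26} does for bounded Euclidean domains. That leaves the
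difficulty in the classical theorem. A familiar elementary proof of classical
duality moves the mass of each cell of a fine partition to a point, applies
linear programming duality, and compares the discrete problem with the
original one; see for example \cite[Theorem 7.10]{MF26}. We borrow the
partition but leave the mass where it is. There is then no second transport
problem to solve and no comparison to make.

The closest earlier argument that we know is that of Beiglb\"ock, L\'eonard and
Schachermayer \cite[Section 2]{BLS12}, where the idea of supporting the cost
as a sublinear function of reweighted marginals already appears. They treat
Borel costs and work in $L^1(\mu) \times L^1(\nu)$, where they must compute a
lower semicontinuous envelope and remove exceptional sets by a lemma of
Kellerer. Savar\'e and Sodini \cite{SS22} also derive duality from
sublinearity and lower semicontinuity. What we add is that finitely many
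weights suffice, which removes the need for any semicontinuity, and that the
potential can be read off from the slopes. The formula for $f$ is an averaged
form of McShane's extension formula \cite{McS34}.

We claim no new idea for the representation of functionals.
Proposition~\ref{prop:positive} is a case of the Daniell--Stone theorem
\cite[Theorem 4.5.2]{Dud02}. We prove it by the classical outer measure
method, which is short for Lipschitz functions. Related representation
theorems for pointed metric spaces are due to Aliaga and Perneck\'a
\cite{AP23}.

\section{Background}

We recall the definitions from \cite{BE24} and state the four textbook facts,
(F1)--(F4), that we use beyond basic integration theory.

\subsection{Metric pairs and Lipschitz functions}

Throughout, $(X,d)$ is complete and separable and $A \subset X$ is closed and
nonempty. For nonempty $S \subset X$ put $d_S = d(\cdot,S)$. The space $\LipX$
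is a Riesz space under the pointwise order, and is normed by the Lipschitz
number $L(f)$. It contains $d_A$, and each of its elements satisfies
$\abs{f} \leq L(f)\,d_A$. Its closed unit ball is $\LipOneX$, and
$\opnorm{T} = \sup\{T(f) \mid f \in \LipOneX\}$. The normed dual of the
subspace $\LipcX$ is $\LipcX'$.

The pair $(X,A)$ is \emph{boundedly compact} if $X$ is locally compact and
$\sigma$-compact and the sets
$\overline{B}_r(x) \cap \overline{\{d_A > \eps\}}$, for $x \notin A$ and
$r,\eps > 0$, are compact. This holds when closed balls in $X$ are compact.

\subsection{Measures}

A Borel measure is \emph{tight} if it is inner regular with respect to compact
sets. We write $\mu(f) = \int f\,d\mu$, and $\mu_K$ for the restriction of
$\mu$ to $K$.

\begin{enumerate}
\item[(F1)] A finite Borel measure on a complete separable metric space is
tight \cite[Theorem 7.1.4]{Dud02}.
\item[(F2)] If an outer measure on a metric space is additive on pairs of sets
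at positive distance, then its restriction to the Borel sets is a measure
\cite[Theorem 1.11 and Proposition 11.16]{Fol99}.
\end{enumerate}

A relative Borel measure is a Borel measure on $X$ taken modulo measures on
$A$. We identify it with its restriction to $X \setminus A$, extended by zero.
The set $\Mpos$ consists of the tight ones with $\mu(d_A) < \infty$.

If $\mu(d_A) < \infty$, then $\mu$ is the increasing limit of its restrictions
to the sets $\{d_A > 1/n\}$, and these restrictions are finite. So tightness is
automatic by (F1), and addition in $\Mpos$ is cancellative. The vector space
$\Mreal$ consists of the formal differences of elements of $\Mpos$, where
$\mu - \nu = \mu' - \nu'$ means $\mu + \nu' = \mu' + \nu$. It is ordered by the
cone $\Mpos$.

\subsection{Order duals}

Let $E$ be $\LipX$ or $\LipcX$, with positive cone $E^+$. If $f \in E^+$ and
$\varphi \geq 0$ is any Lipschitz function, then $f \wedge \varphi \in E^+$. A
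linear functional on $E$ is \emph{order bounded} if it is bounded on each
order interval.

\begin{enumerate}
\item[(F3)] If $T$ is order bounded, then
$T^+(f) = \sup\{T(g) \mid g \in E,\ 0 \leq g \leq f\}$, for $f \in E^+$,
extends to a positive linear functional on $E$, which is the supremum of $T$
and $0$ \cite[Theorem 1.18]{AB06}.
\end{enumerate}

The functionals $T^- = T^+ - T$ and $\abs{T} = T^+ + T^-$ are then positive as
well. The arrows $\uparrow$ and $\downarrow$ denote monotone pointwise
convergence. The \emph{sequentially order continuous dual} $E_c^\sim$ is the
space of order bounded $T$ such that $T(f_n) \to 0$ whenever $f_n \in E$ and
$f_n \downarrow 0$. Equivalently, $T(f_n) \to T(f)$ whenever $f_n, f \in E$ and
$f_n \uparrow f$.

\begin{remark} \label{rem:pointwise}
In an abstract Riesz space, as in \cite[Section 2.2]{BE24}, $f_n \downarrow 0$
means that the sequence decreases and has greatest lower bound $0$. In $\LipX$
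this is weaker than pointwise convergence, and with this reading
Theorem~\ref{thm:intro} would be false. For $X = [0,2]$ and $A = \{0\}$, the
functions $f_n(x) = (1 - n\abs{x-1})^+$ have greatest lower bound $0$ in
$\LipX$, but $\delta_1(f_n) = 1$. The proofs in \cite{BE24} apply the theorems
of Beppo Levi and Dini to decreasing sequences, so they use the pointwise
reading. A functional that is continuous in the abstract sense is continuous
in ours, so our representation and norm formula apply to it too.
\end{remark}

\subsection{Sublinear functions}

A function $\Phi$ on a convex cone is \emph{sublinear} if
$\Phi(w+w') \leq \Phi(w) + \Phi(w')$ and $\Phi(cw) = c\,\Phi(w)$ for
$c \geq 0$.

\begin{enumerate}
\item[(F4)] If $\Phi : [0,\infty)^N \to \R$ is sublinear and
$z \in (0,\infty)^N$, then there is a linear function $\ell$ on $\R^N$ with
$\ell \leq \Phi$ on $[0,\infty)^N$ and $\ell(z) = \Phi(z)$.
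\end{enumerate}

Indeed, a convex function has a supporting hyperplane at each interior point
of its domain \cite[Theorem 23.4]{Roc70}. So
$\Phi(w) \geq \Phi(z) + \ell(w-z)$ for some linear $\ell$ and all $w$, and the
choices $w = 0$ and $w = 2z$ give $\ell(z) = \Phi(z)$.

\section{Linear functionals on Lipschitz functions}

This section identifies $\Mreal$ with $\LipX_c^\sim$. As before, $E$ is either
$\LipX$ or $\LipcX$.

\begin{lemma} \label{lem:parts}
If $T \in E_c^\sim$, then $T^+, T^- \in E_c^\sim$.
\end{lemma}

\begin{proof}
Let $f_n \downarrow 0$ and $0 \leq g \leq f_1$ in $E$. Since
$g \wedge (f_1 - f_n) \uparrow g$, we have
$T(g) \leq \lim T^+(f_1 - f_n) = T^+(f_1) - \lim T^+(f_n)$. Taking the
supremum over $g$ gives $T^+(f_n) \to 0$. Finally, $T^- = T^+ - T$.
\end{proof}

\begin{proposition} \label{prop:positive}
If $T \in E_c^\sim$ is positive, then there is a Borel measure $\mu$ on
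$X \setminus A$ with $T(f) = \mu(f)$ for all $f \in E$.
\end{proposition}

\begin{proof}
With the convention $\inf \emptyset = \infty$, the formula
\[
  \mu(S) = \inf \Bigl\{ \sum_{n=1}^\infty T(f_n) \Bigm| f_n \in E^+,\
  \sum_{n=1}^\infty f_n \geq 1_S \Bigr\}
\]
defines an outer measure on $X \setminus A$. Let $S$ and $S'$ be nonempty sets
at distance $r > 0$, and let $\sum f_n \geq 1_{S \cup S'}$. The function
$g_n = f_n \wedge (d_{S'}/r)$ is at least $f_n \wedge 1$ on $S$ and vanishes
on $S'$. So $\sum g_n \geq 1_S$ and $\sum (f_n - g_n) \geq 1_{S'}$. Hence
$\mu(S) + \mu(S') \leq \mu(S \cup S')$, and $\mu$ is a Borel measure by (F2).

For $g,h \in E^+$ we have
\begin{equation} \label{eq:sandwich}
  g \leq 1_S \leq h \quad \Longrightarrow \quad T(g) \leq \mu(S) \leq T(h).
\end{equation}
The second inequality holds by definition. For the first, if
$\sum f_n \geq 1_S$ then $g \wedge (f_1 + \dots + f_n) \uparrow g$, so
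$T(g) \leq \sum T(f_n)$.

Now let $f \in E^+$ and $\eps > 0$, and cut $f$ into the layers
$h_k = (f - k\eps)^+ \wedge \eps \in E^+$, for $k \geq 0$. Then
\[
  \sum_{k \geq 0} h_k = f, \qquad \sum_{k \geq 1} h_k = (f-\eps)^+, \qquad
  h_k \leq \eps\, 1_{\{f > k\eps\}} \leq h_{k-1} \quad (k \geq 1).
\]
Put $I_\eps = \eps \sum_{k \geq 1} \mu(\{f > k\eps\})$. Applying
\eqref{eq:sandwich} to the last inequalities and summing over $k$ gives
$T((f-\eps)^+) \leq I_\eps \leq T(f)$. Integrating them instead gives
$\mu((f-\eps)^+) \leq I_\eps \leq \mu(f)$. Since $(f - 1/n)^+ \uparrow f$, the
sequence $I_{1/n}$ converges both to $T(f)$ and to $\mu(f)$. So $T = \mu$ on
$E^+$, and hence on $E$.
\end{proof}

\begin{theorem} \label{thm:representation}
Integration is an isomorphism of ordered vector spaces, and hence of Riesz
spaces, from $\Mreal$ onto $\LipX_c^\sim$.
\end{theorem}

\begin{proof}
By dominated convergence, each $\mu \in \Mpos$ gives a positive element of
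$\LipX_c^\sim$. Every positive element $T$ arises in this way, by
Proposition~\ref{prop:positive} and because $\mu(d_A) = T(d_A) < \infty$. By
Lemma~\ref{lem:parts}, $\LipX_c^\sim$ is a Riesz space and the map is onto.

For injectivity, let $\mu,\nu \in \Mpos$ agree on $\LipX$. If
$U \subset X \setminus A$ is open, then
$d_A \wedge n\,d_{X \setminus U} \uparrow d_A 1_U$. So the finite measures
$d_A\mu$ and $d_A\nu$ on $X \setminus A$ agree on open sets, and are therefore
equal. As $d_A > 0$ on $X \setminus A$, we get $\mu = \nu$.
\end{proof}

\section{Relative optimal transport}

Here we define $W_1$ and record four immediate consequences of the definition.
Let $\bar d(x,y) = d(x,y) \wedge (d_A(x) + d_A(y))$.

\begin{definition}
A \emph{coupling} of $\mu,\nu \in \Mpos$ is a Borel measure $\pi$ on
$X \times X$ whose two marginals restrict to $\mu$ and $\nu$ on
$X \setminus A$. The \emph{relative $1$-Wasserstein distance} $W_1(\mu,\nu)$
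is the infimum of $\pi(\bar d)$ over all couplings.
\end{definition}

In \cite{BE24} couplings are taken modulo measures on $A \times A$. These
affect neither the marginal condition nor the cost.

\begin{lemma} \label{lem:W}
Let $\mu,\nu \in \Mpos$.
\begin{enumerate}
\item \label{it:trivial} $W_1(\mu,\nu) \leq \mu(d_A) + \nu(d_A)$.
\item \label{it:product} If $\mu$ and $\nu$ are probability measures, then
  $W_1(\mu,\nu) \leq (\mu \otimes \nu)(d)$.
\item \label{it:sublinear} $W_1$ is a sublinear function of the pair
  $(\mu,\nu)$.
\item \label{it:weak} $\opnorm{\mu - \nu} \leq W_1(\mu,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{it:trivial} For $a \in A$, the measure
$\mu \otimes \delta_a + \delta_a \otimes \nu$ is a coupling, and
$\bar d(x,a) = \bar d(a,x) = d_A(x)$.

\eqref{it:product} The measure $\mu \otimes \nu$ is a coupling, and
$\bar d \leq d$.

\eqref{it:sublinear} A sum of couplings is a coupling of the sums.
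Multiplication by $c > 0$ is a bijection from the couplings of $(\mu,\nu)$ to
those of $(c\mu,c\nu)$. Also $W_1(0,0) = 0$.

\eqref{it:weak} Let $f \in \LipOneX$. Since $\abs{f} \leq d_A$, we have
$f(x) - f(y) \leq \bar d(x,y)$. Since $f$ vanishes on $A$, integrating against
a coupling $\pi$ gives $\mu(f) - \nu(f) \leq \pi(\bar d)$.
\end{proof}

\section{Duality}

It remains to reverse the inequality in Lemma~\ref{lem:W}\eqref{it:weak}.

\subsection{Kantorovich--Rubinstein duality}

\begin{proposition} \label{prop:key}
If $\mu,\nu \in \Mpos$ are concentrated on a compact set
$K \subset X \setminus A$, then $W_1(\mu,\nu) \leq \opnorm{\mu - \nu}$.
\end{proposition}

\begin{proof}
Both measures are finite, since $d_A$ is bounded away from $0$ on $K$. Let
$\eps > 0$, and partition $K$ into finitely many Borel sets of diameter at most
$\eps$. Normalizing the nonzero restrictions of $\mu$ and $\nu$ to these sets,
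write
\[
  \mu = \sum_{i=1}^m p_i \mu_i, \qquad \nu = \sum_{j=1}^n q_j \nu_j .
\]
Here $p_i, q_j > 0$, and $\mu_i$ and $\nu_j$ are probability measures
concentrated on sets $B_i$ and $C_j$ of diameter at most $\eps$. Either sum may
be empty.

The function $(s,t) \mapsto W_1(\sum s_i\mu_i, \sum t_j\nu_j)$ is finite and
sublinear on $[0,\infty)^{m+n}$ by Lemma~\ref{lem:W}. So by (F4) there are real
numbers $u_i$ and $v_j$ such that
\begin{equation} \label{eq:support}
  \sum_i s_i u_i - \sum_j t_j v_j
  \leq W_1\Bigl( \sum_i s_i\mu_i, \sum_j t_j\nu_j \Bigr)
  \qquad \text{for all } s,t \geq 0,
\end{equation}
with equality at $(s,t) = (p,q)$. Apply this to the pairs $(\mu_i,0)$,
$(0,\nu_j)$ and $(\mu_i,\nu_j)$. By parts \eqref{it:trivial} and
\eqref{it:product} of Lemma~\ref{lem:W},
\begin{equation} \label{eq:slopes}
  u_i \leq \mu_i(d_A), \qquad -v_j \leq \nu_j(d_A), \qquad
  u_i - v_j \leq (\mu_i \otimes \nu_j)(d).
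\end{equation}
Define $1$-Lipschitz functions on $X$ by
\[
  g_0 = d_A, \qquad
  g_j(x) = v_j + \int d(x,y)\,d\nu_j(y) \quad (1 \leq j \leq n), \qquad
  f = \min_{0 \leq j \leq n} g_j .
\]
On $A$ we have $g_0 = 0$, and $g_j \geq v_j + \nu_j(d_A) \geq 0$ for
$j \geq 1$. So $f \in \LipOneX$.

On $C_j$ we have $f \leq g_j \leq v_j + \eps$. The first and third inequalities
in \eqref{eq:slopes} say that $\mu_i(g_j) \geq u_i$ for $0 \leq j \leq n$. Each
$g_j$ varies by at most $\eps$ on $B_i$, so $f \geq u_i - \eps$ on $B_i$. By the
case of equality in \eqref{eq:support},
\[
  \mu(f) - \nu(f) \geq \sum_i p_i (u_i - \eps) - \sum_j q_j (v_j + \eps)
  = W_1(\mu,\nu) - \eps\,(\mu + \nu)(K).
\]
The left side is at most $\opnorm{\mu-\nu}$, and $\eps$ was arbitrary.
\end{proof}

\begin{theorem}[Relative Kantorovich--Rubinstein duality] \label{thm:KR}
For all $\mu,\nu \in \Mpos$, $W_1(\mu,\nu) = \opnorm{\mu - \nu}$.
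\end{theorem}

\begin{proof}
Let $\eps > 0$. By (F1), applied to the finite measure $d_A(\mu+\nu)$, there is
a compact set $K \subset X \setminus A$ with
$\int_{X \setminus K} d_A \,d(\mu + \nu) < \eps$. Then
\[
  W_1(\mu,\nu) \leq W_1(\mu_K,\nu_K) + \eps
  \leq \opnorm{\mu_K - \nu_K} + \eps
  \leq \opnorm{\mu - \nu} + 2\eps .
\]
The first inequality follows from parts \eqref{it:sublinear} and
\eqref{it:trivial} of Lemma~\ref{lem:W}, and the second is
Proposition~\ref{prop:key}. The third holds because $\abs{f} \leq d_A$ for
$f \in \LipOneX$. Now let $\eps \to 0$ and use
Lemma~\ref{lem:W}\eqref{it:weak}.
\end{proof}

\subsection{The Kantorovich--Rubinstein norm}

The two halves of the main theorem are now in place.

\begin{theorem} \label{thm:main}
$\Mreal = \LipX_c^\sim$. The formula $\KRnorm{\mu - \nu} = W_1(\mu,\nu)$
defines a norm on $\Mreal$, and every $\lambda \in \Mreal$ satisfies
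$\opnorm{\lambda} = \KRnorm{\lambda} = W_1(\lambda^+,\lambda^-)$.
\end{theorem}

\begin{proof}
The identification is Theorem~\ref{thm:representation}. By
Theorem~\ref{thm:KR}, $W_1(\mu,\nu) = \opnorm{\lambda} < \infty$ for every way
of writing $\lambda = \mu - \nu$ with $\mu,\nu \in \Mpos$. So $\KRnorm{\cdot}$
is well defined and equals the operator norm. In particular it is a norm, and
$W_1$ is a metric.
\end{proof}

\begin{corollary} \label{cor:compact}
If $(X,A)$ is boundedly compact, then restriction embeds
$(\Mreal, \KRnorm{\cdot})$ isometrically in $\LipcX'$. The image consists of
the $T \in \LipcX_c^\sim$ for which $\abs{T}$ is bounded.
\end{corollary}

\begin{proof}
If $A = X$, all these spaces are zero. Otherwise fix $x_0 \notin A$ and put
\[
  h_n = \bigl( (d_A - 1/n) \wedge (n - d(x_0,\cdot)) \bigr)^+ .
\]
These functions are $1$-Lipschitz and compactly supported, and
$h_n \uparrow d_A$. For $f \in \LipOneX$, the functions
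$(f \wedge h_n) \vee (-h_n)$ lie in the unit ball of $\LipcX$, are dominated by
$d_A$, and converge pointwise to $f$. By dominated convergence, restriction to
$\LipcX$ preserves the operator norm on $\Mreal$. With
Theorem~\ref{thm:main}, this proves the first claim.

If $T$ is the restriction of $\mu - \nu$, then $T \in \LipcX_c^\sim$ and
$0 \leq \abs{T} \leq \mu + \nu$, so $\abs{T}$ has norm at most
$(\mu+\nu)(d_A)$. Conversely, let $T \in \LipcX_c^\sim$ with $\abs{T}$ bounded.
By Lemma~\ref{lem:parts} and Proposition~\ref{prop:positive}, $T^+$ and $T^-$
are given by Borel measures $\mu$ and $\nu$ on $X \setminus A$. These lie in
$\Mpos$, because $(\mu + \nu)(d_A) = \lim \abs{T}(h_n) < \infty$.
\end{proof}

\begin{remark}
The condition on $\abs{T}$, which also appears in \cite[Theorem 1.11]{BE24},
cannot be omitted. For $X = [0,\infty)$ and $A = \{0\}$, the functional
$T = \sum_{n \geq 1} (\delta_{n + 2^{-n}} - \delta_n)$ lies in $\LipcX_c^\sim$
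and has norm at most $1$, while
$\abs{T} = \sum_{n \geq 1} (\delta_{n + 2^{-n}} + \delta_n)$ is unbounded.
\end{remark}

\end{document}
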